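\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:} #1}
\def\C{\mathcal{C}}
\def\K{\mathbb{K}}
\def\Q{\mathbb{Q}}
\def\one{\mathbf{1}}

\title{Conjunction of Conditional Events with Repeated Consequents: Sharp Bounds Beyond T-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conjunction of Conditional Events with Repeated Consequents}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the sharp lower bound for the prevision of the conjunction of $n$ conditional events whose only logical relations are equalities among their consequents. We show that it vanishes exactly when a Lukasiewicz t-norm of Hamacher products does. We compute it in closed form when just one pair shares a consequent, which settles the case $n=3$. For arbitrary repetitions, we express it as the minimum of an explicit rational function on a simplex, provided that the probabilities are at small and comparable distances from~$1$. Then, we show that for four conditional events with rational probabilities the bound need not be expressible by radicals. It is rational at every rational assessment if and only if all the consequents coincide or at most one pair shares a consequent.
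\keywords{Coherence, Conditional Event, Conjunction, Hamacher t-norm, Solvability by Radicals.}
\end{abstract}

\section{Introduction}
We work in de Finetti's theory of coherence, with the conjunction of conditional events defined by Gilio and Sanfilippo as a conditional random quantity (\cite{GS14,GS19,GS20}; for related approaches see, e.g., \cite{Kau09,McG89,vF76}). Under logical independence, the sharp lower bound for the prevision of the conjunction is the Lukasiewicz t-norm of the given probabilities. This is proved in \cite{GS14} for two conjuncts and in \cite{GS21} for $n$ conjuncts. In \cite{GS19T} it is shown that for $(A|H)\wedge(A|K)$ the bound rises to the Product t-norm. We ask how far such formulas extend when some, but not all, of the conjuncts share a consequent, and there are no other logical relations.

A natural guess is to multiply the probabilities attached to each consequent and to combine the products by the Lukasiewicz t-norm. We show that this is not sharp. We first prove a recursive inequality which contains both known bounds, and we find all the assessments at which the sharp bound is zero. Here the Hamacher product appears in place of the ordinary one (for its role in the Or rule, and for that of the Lukasiewicz t-norm in quasi conjunction, see \cite{Gil02,GS13}). Then, we compute the sharp bound, for every $n$ and all probabilities, when exactly one pair of conjuncts shares a consequent. Next, for arbitrary repetitions, we describe extremal assessments when the probabilities are at small and comparable distances from~$1$. Finally, we use this description to show that no formula by radicals gives the sharp bound for $(A|H_1)\wedge(A|H_2)\wedge(A|H_3)\wedge(B|H_4)$. We also determine the patterns of repetition for which rational probabilities always give a rational bound.

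\section{Preliminary Notions and Results}
A conditional event $E|H$, with consequent $E$ and antecedent $H\neq\emptyset$, is true on $EH$, false on $\bar EH$ and void on $\bar H$. Throughout the paper $N=\{1,\dots,n\}$ is partitioned into $k$ nonempty \emph{classes}, and $G$ denotes a class. We are given logically independent events $H_1,\dots,H_n$ and $A_G$, one for each class. We consider the conditional events $A_G|H_i$, $i\in G$, with probabilities $x_i$, and we set
\[
\mathbf x=(x_1,\dots,x_n),\quad \bar x_i=1-x_i,\quad r_i=\bar x_i/x_i\ \ (x_i>0),\quad H_S=\textstyle\bigvee_{i\in S}H_i .
\]
We identify a constituent with the pair $(V,F)$ of the sets of indices whose conditional events it makes true and false, respectively. The possible pairs are exactly those such that \emph{no class meets both $V$ and $F$}.

\begin{definition}[\cite{GS19}]
Let a prevision $x_S$ be given for each nonempty $S\subseteq N$, with $x_{\{i\}}=x_i$, and let $x_\emptyset=1$. The conjunction $\C_S$ of the conditional events indexed by $S$ is the conditional random quantity, with conditioning event $H_S$ and prevision $x_S$, whose value on $(V,F)$ is $\one[F\cap S=\emptyset]\,x_{S\setminus V}$.
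\end{definition}

For these quantities the usual characterization of coherence (see \cite[Theorem~1]{GS20}) reads as follows.

\begin{theorem}\label{T:coh}
The assessment $(x_S)$ is coherent if and only if, for every nonempty collection $\mathcal S$ of nonempty subsets of $N$, there is a probability distribution $w$ on the constituents contained in $\bigvee_{S\in\mathcal S}H_S$ such that, for every $S\in\mathcal S$,
\begin{equation}\label{E:bal}
\sum_{(V,F)}w(V,F)\big(\one[F\cap S=\emptyset]\,x_{S\setminus V}-x_S\big)=0 .
\end{equation}
\end{theorem}

The \emph{sharp lower bound} $L(\mathbf x)$ is the infimum of $x_N$ over all coherent assessments $(x_S)$ which extend $\mathbf x$. For the empty family we set $L=1$.

A \emph{weight} is a nonnegative measure $w$ on the constituents such that $w(H_i)>0$ and $w(i\in V)=x_iw(H_i)$ for every $i$. The coefficient of $x_S$ in (\ref{E:bal}) is $-w(H_S)$. Hence, given a weight, the equations (\ref{E:bal}) recursively determine an assessment $(x_S)=(x_S^w)$, which extends $\mathbf x$ and is coherent.

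We interpret this assessment in the product space of van Fraassen (\cite{vF76}; see also \cite{Kau09}). Draw constituents independently, with probabilities proportional to $w$. Set $X_i=1$ if the first draw contained in $H_i$ has $i\in V$, and $X_i=0$ otherwise. Conditioning on the first draw shows that the numbers $\Pr(X_i=1\text{ for all }i\in S)$ satisfy (\ref{E:bal}), so they are the $x^w_S$. The events ``$i$ is the only index in $S$ with $X_i=0$'' are disjoint. Therefore, writing $S\setminus i$ for $S\setminus\{i\}$,
\begin{equation}\label{E:sup}
x_{S\setminus V}-x_S\ \geq\ \sum_{i\in S\cap V}(x_{S\setminus i}-x_S).
\end{equation}

\begin{lemma}\label{L:w}
It holds that $L(\mathbf x)=\inf_w x_N^w$, where $w$ ranges over the weights. The coherent values of $x_N$ form the interval $[L(\mathbf x),\min_ix_i]$.
\end{lemma}
\begin{proof}
Let $(x_S)$ be coherent and set $N_0=N$. As long as $N_l\ne\emptyset$, Theorem~\ref{T:coh} gives a distribution $w_l$ on $H_{N_l}$ satisfying (\ref{E:bal}) for all $S\subseteq N_l$. By replacing $(V,F)$ with $(V\cap N_l,F\cap N_l)$, we may assume that $w_l(H_i)=0$ for $i\notin N_l$. The set $N_{l+1}=\{i\in N_l:w_l(H_i)=0\}$ is a proper subset of $N_l$, so the process stops.

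For $\delta>0$, $w=\sum_l\delta^lw_l$ is a weight. Given $S\neq\emptyset$, let $l$ be the last index with $S\subseteq N_l$. Then $w_l(H_S)>0$, and $w_j(H_S)=0$ for $j<l$. Dividing (\ref{E:bal}) by $\delta^l$, we obtain by induction on $|S|$ that $x_S^w\to x_S$ as $\delta\to0$. This proves the first assertion.

The coherent assessments are thus bounded, and they form a closed set by Theorem~\ref{T:coh} and compactness. The weights form a convex set on which $x_N^w$ is continuous. Hence the coherent values of $x_N$ form a closed interval, contained in $[0,\min_ix_i]$. If $0<x_1\le\dots\le x_n$, the value $x_1$ is given by the weight
\begin{equation}\label{E:up}
w(N,\emptyset)=1,\qquad w(\emptyset,\{1,\dots,j\})=r_j-r_{j+1}\quad(j\in N),
\end{equation}
where $r_{n+1}=0$. \qed
\end{proof}

\begin{remark}\label{R:bd}
If some $x_i=0$, then $L(\mathbf x)=0$. If $x_i=1$, deleting the index $i$ does not change $L$. Indeed, $X_i=1$ almost surely, and a weight for the other indices is extended by giving positive mass to $(\{i\},\emptyset)$. Unless otherwise stated, we assume from now on that $0<x_i<1$ for every $i$.
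\end{remark}

\section{A Lower Bound by Hamacher and Lukasiewicz t-norms}
We recall that the Lukasiewicz t-norm is $T_L(v_1,\dots,v_k)=\max\{1-\sum_j(1-v_j),0\}$, and that the Hamacher product is the t-norm $T_H(u,v)=uv/(u+v-uv)$, with $T_H(0,0)=0$. We set
\begin{equation}\label{E:eta}
\eta_G=\frac1{1+\sum_{i\in G}r_i},\qquad \rho_i=r_i\eta_G\ \ (i\in G),\qquad \Lambda=1-\sum_G(1-\eta_G).
\end{equation}
Then $\eta_G$ is the Hamacher product of the $x_i$, $i\in G$, and $\max\{\Lambda,0\}$ is the Lukasiewicz t-norm of the $\eta_G$. Moreover, $\sum_{i\in G}\rho_i=1-\eta_G$. We denote by $L_i$ the sharp lower bound for the family obtained by deleting the index $i$.

\begin{theorem}\label{T:rec}
It holds that $L(\mathbf x)=0$ if and only if $\Lambda\le0$. If $\Lambda>0$, then
\begin{equation}\label{E:rec}
L(\mathbf x)\ \geq\ \min_{i\in N}\ \frac{\Lambda}{\Lambda+\rho_i}\,L_i .
\end{equation}
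\end{theorem}
\begin{proof}
We distinguish two cases: $(i)$ $\Lambda\le0$; $(ii)$ $\Lambda>0$.

Case $(i)$. For each $j$ we spread the mass $\rho_j$ over the constituents $(V,\{j\})$, by including each class $G\not\ni j$ in $V$, independently, with probability $\eta_G/(\eta_G-\Lambda)$. As $\sum_{j\notin G}\rho_j=\eta_G-\Lambda$, for $i\in G$ we get $w(i\in V)=\eta_G$ and $w(i\in F)=r_i\eta_G$. Thus $w$ is a weight. It gives no mass to $F=\emptyset$, so that $x_N=0$.

Case $(ii)$. Given a weight $w$, we set
\[
\varphi=w(F\neq\emptyset),\qquad \varphi_G=w(F\cap G\ne\emptyset),\qquad t_i=w(i\in V,\ F=\emptyset).
\]
From (\ref{E:bal}) with $S=N$ and from (\ref{E:sup}),
\begin{equation}\label{E:flow}
\varphi\,x_N=\sum_Vw(V,\emptyset)(x_{N\setminus V}-x_N)\ \ge\ \sum_it_i(x_{N\setminus i}-x_N).
\end{equation}
If $i\in G\cap V$, then $F\cap G=\emptyset$. Hence $w(i\in V)\le t_i+\varphi-\varphi_G$ for $i\in G$, and
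\[
\varphi_G\le\sum_{i\in G}w(i\in F)\le\sum_{i\in G}r_i(t_i+\varphi-\varphi_G).
\]
This amounts to $\varphi_G\le(1-\eta_G)\varphi+\sum_{i\in G}\rho_it_i$. As $\varphi\le\sum_G\varphi_G$, we obtain $\sum_i\rho_it_i\ge\Lambda\varphi>0$. Together with (\ref{E:flow}), this gives
\[
\sum_it_i\big[(\Lambda+\rho_i)x_N-\Lambda x_{N\setminus i}\big]\ge0 .
\]
The $t_i$ are not all zero, so one of the brackets is nonnegative. Since $x_{N\setminus i}\geq L_i$, Lemma~\ref{L:w} gives (\ref{E:rec}). Deleting an index increases $\Lambda$; hence $L(\mathbf x)>0$, by induction on $n$. \qed
\end{proof}

\begin{remark}\label{R:ext}
If $k=n$, then $\rho_i=\bar x_i$, and iterating (\ref{E:rec}) gives the bound $T_L(\mathbf x)$, which is sharp (\cite{GS21}). If $k=1$, then $\Lambda/(\Lambda+\rho_i)=x_i$ and we obtain $L(\mathbf x)\ge\prod_ix_i$. Equality holds, because $x_S=\prod_{i\in S}x_i$ solves (\ref{E:bal}) for $w(\{i\},\emptyset)=x_i$, $w(\emptyset,\{i\})=\bar x_i$. For $n=2$ this is the bound of \cite{GS19T}.
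\end{remark}

\section{Conjunction of $(A|H)$, $(A|K)$ and Other Conditional Events}
In this section we construct a family of weights, for any partition with $k\ge2$ and any $\mathbf x$ with $\Lambda>0$. Then we use it to show that (\ref{E:rec}) is an equality when just one pair shares a consequent.

We start from a single class $G$. Let $t_i\ge0$, $i\in G$, be such that
\begin{equation}\label{E:a}
a=a_G=\eta_G-\sum_{i\in G}\rho_it_i
\end{equation}
is positive. Formula (\ref{E:a}) is equivalent to $a+\sum_{i\in G}r_i(a+t_i)=1$. On the subfamily indexed by $G$ we consider the weight
\begin{equation}\label{E:cls}
w(G,\emptyset)=a,\qquad w(\{i\},\emptyset)=t_i,\qquad w(\emptyset,\{i\})=r_i(a+t_i)\qquad(i\in G),
\end{equation}
where the first two masses are added if $|G|=1$. We denote by $Z_G(t)$ the resulting value of $x_G$. Finally, we set
\[
\Delta=\Big\{t\in[0,\infty)^n:\sum_i\rho_it_i\le\Lambda\Big\},\qquad M(t)=1-\sum_G\big(1-Z_G(t)\big).
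\]
On the simplex $\Delta$ we have $a_G\geq\eta_G-\Lambda>0$, because $k\geq 2$.

\begin{lemma}\label{L:reg}
Let $\mu_\emptyset=1$ and, for $\emptyset\ne S\subseteq G$, let
\begin{equation}\label{E:J}
J_S=\Big[1+\sum_{i\in S}\Big(r_i+\frac{t_i}{a\,x_i}\Big)\Big]^{-1},\qquad \mu_S=J_S\Big(1-\sum_{i\in S}\mu_{S\setminus i}\Big).
\end{equation}
Then
\begin{equation}\label{E:Z}
Z_G(t)=\sum_{S\subseteq G}\mu_S\prod_{i\in S}\bar x_i\prod_{i\in G\setminus S}x_i .
\end{equation}
Moreover, $M(t)$ is a coherent value of $x_N$ for every $t\in\Delta$.
\end{lemma}
\begin{proof}
Write $X_i=x_i+\bar x_iY_i$, so that $Y_i\in\{1,-1/r_i\}$. Formula (\ref{E:Z}) holds if $\mu_S$ denotes the mean of $\prod_{i\in S}Y_i$ under (\ref{E:cls}). Here $w(H_S)=a/J_S$, and conditioning on the first draw in $H_S$ gives
\[
\frac a{J_S}\,\mu_S=a+\sum_{i\in S}\big(t_i-(a+t_i)\big)\mu_{S\setminus i},
\]
which is (\ref{E:J}). Given $t\in\Delta$, we define, for every $G$ and $i\in G$,
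\begin{equation}\label{E:reg}
\begin{gathered}
w(N\setminus G,\{i\})=r_i(a_G+t_i),\qquad w(N,\emptyset)=\Lambda-\textstyle\sum_j\rho_jt_j,\\
w(\{i\},\emptyset)=t_i .
\end{gathered}
\end{equation}
The masses in the first line add up to $1$, and those with $F\cap G\neq\emptyset$ add up to $1-a_G$. Hence $w$ induces (\ref{E:cls}) on each class, and it is a weight. Consider the first draw among the constituents in the first line. No earlier draw makes any conditional event false, and this draw makes true all of them outside at most one class. So at most one class contains an index with $X_i=0$, and $1-x_N=\sum_G(1-x_G)$. \qed
\end{proof}

For $0<a\le\eta_G$, let $\zeta_G(a)$ be the minimum of $Z_G(t)$ over the $t\geq 0$ which satisfy (\ref{E:a}). We call $(a_G)$ \emph{admissible} if $0<a_G\le\eta_G$ for every $G$ and $\sum_G(1-a_G)\le1$. Then
\begin{equation}\label{E:min}
\min_{\Delta}M=\min_{(a_G)\text{ admissible}}\Big[1-\sum_G\big(1-\zeta_G(a_G)\big)\Big].
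\end{equation}
If $G=\{i\}$, then $\zeta_G=x_i$. If $G=\{i,j\}$ with $x_i\ge x_j$, then $Z_G=x_ix_j+\bar x_i\bar x_jJ_G$. Set $e=\eta_G-a$. Condition (\ref{E:a}) becomes $\bar x_i(t_i/x_i)+\bar x_j(t_j/x_j)=e/\eta_G$, so $J_G$ is smallest for $t_j=0$, where it equals $a\rho_i/(\rho_i+e)$. As $x_ix_j+\bar x_i\bar x_j\eta_G=\eta_G$ and $\bar x_i(\rho_i+\eta_G)=\rho_i$, we obtain
\begin{equation}\label{E:pair}
\zeta_G(\eta_G-e)=\eta_G-\frac{\bar x_j\,\rho_i\,e}{\rho_i+e}.
\end{equation}

\begin{theorem}\label{T:pair}
Let the classes be $\{1,2\},\{3\},\dots,\{n\}$, with $n\ge 2$ and $x_1\ge x_2$. Set $s=x_1+x_2-x_1x_2$ and $u=\sum_{j\ge3}\bar x_j$. Then
\begin{equation}\label{E:main}
L(\mathbf x)=\begin{cases}\dfrac{(x_2-u)(x_1x_2-su)}{x_2-su},&\text{if } su<x_1x_2,\\[2mm] 0,&\text{otherwise.}\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
We have $\eta=\eta_{\{1,2\}}=x_1x_2/s$ and $\Lambda=\eta-u$. By Theorem~\ref{T:rec} we may assume that $u<\eta$. For $0\le u<v$, the function $g(v,u)=s(v-u)/(v-su)$ is nondecreasing in $v$ and nonincreasing in $u$, because $s\le1$. We must prove that $L(\mathbf x)=\Lambda\,g(x_2,u)$. For $n=2$ this is Remark~\ref{R:ext}; we proceed by induction on $n$.

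We observe that $\eta+\rho_1=x_2/s$, $\eta+\rho_2=x_1/s$, and $\rho_j=\bar x_j$ for $j\ge3$. Moreover, $L_1=x_2-u$ and $L_2=x_1-u$ by Remark~\ref{R:ext}, while $L_j=(\Lambda+\bar x_j)\,g(x_2,u-\bar x_j)$ by induction. Thus the terms of the minimum in (\ref{E:rec}) are
\[
\Lambda\,g(x_2,u),\qquad\Lambda\,g(x_1,u),\qquad\Lambda\,g(x_2,u-\bar x_j)\quad(j\ge3),
\]
and the first is the smallest.

Conversely, take $t_1=\Lambda/\rho_1$ and $t_i=0$ for $i>1$. From (\ref{E:pair}) and $\eta+x_2\rho_1=x_2$,
\[
M(t)=\Lambda-\frac{\bar x_2\rho_1\Lambda}{\rho_1+\Lambda}=\Lambda\,\frac{x_2\rho_1+\Lambda}{\rho_1+\Lambda}=\Lambda\,g(x_2,u).
\]
By Lemma~\ref{L:reg} this value is coherent. \qed
\end{proof}

\begin{example}\label{X:20}
Let $P(A|H_1)=P(A|H_2)=\frac12$ and $P(B|H_3)=\frac34$. Then $T_L(x_1x_2,x_3)=0$, but the coherent previsions of the conjunction form the interval $[\frac1{20},\frac12]$. The value $\frac1{20}$ is obtained by giving probabilities $\frac15,\frac25,\frac15,\frac15$ to
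\[
AH_1H_2\bar BH_3,\qquad \bar AH_1\bar H_2BH_3,\qquad \bar A\bar H_1H_2BH_3,\qquad AH_1\bar H_2\bar H_3 .
\]
\end{example}

\begin{remark}
Remark~\ref{R:ext} and Theorem~\ref{T:pair} cover all partitions with $n\le3$. For the classes $\{1,2\},\{3\}$ there are no t-norms $T,T'$ such that $L(\mathbf x)=T(T'(x_1,x_2),x_3)$ on $[0,1]^3$. Indeed, $x_3=1$ forces $T'$ to be the product and $x_1=1$ forces $T=T_L$, which contradicts Example~\ref{X:20}.
\end{remark}

\section{Further Results on the Sharp Lower Bound}
In this section we show that, for high probabilities, the weights (\ref{E:reg}) attain the sharp bound for every partition with $k\ge2$. We then deduce that Theorem~\ref{T:pair} has no rational analogue for the remaining partitions.

\subsection{On High Probabilities}
\begin{theorem}\label{T:high}
For every $n$ and $\gamma\ge1$ there is $\varepsilon_0>0$ with the following property. If $k\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\varepsilon\le\bar x_i\le\gamma\varepsilon$ for every $i$, then $\Lambda>0$ and
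\[
L(\mathbf x)=\min_{t\in\Delta}M(t).
\]
\end{theorem}

The idea is that departing from the form (\ref{E:reg}) costs an amount of order $\varepsilon^2$ per unit of mass, while it saves at most an amount of order $\varepsilon^3$. We need two lemmas. In this subsection we assume the hypotheses of the theorem, and $c,C$ denote positive constants depending only on $n$ and $\gamma$. We set $\pi_G=\prod_{i\in G}x_i$. We take $\varepsilon_0$ small, and in particular such that $\eta_G\ge1-\frac1{4k}$ and $\pi_G\ge\frac12\ge\varepsilon$; thus $\Lambda>0$.

\begin{lemma}\label{L:lip}
It holds that $\zeta_G\ge\pi_G$. Moreover, for $0<a'\le a\le1-\frac1{2k}$,
\[
\zeta_G(a)\le\pi_G+C\varepsilon^3a,\qquad \zeta_G(a)-\zeta_G(a')\le C\varepsilon^3(a-a').
\]
\end{lemma}
\begin{proof}
We may assume $|G|\ge2$. Let $J=\max_{|S|\ge2}J_S\le1$; the maximum is attained with $|S|=2$. By (\ref{E:J}), $\mu_S=0$ if $|S|=1$, $\mu_S=J_S$ if $|S|=2$, and $|\mu_S|\le CJ$ if $|S|\ge3$. Hence, for small $\varepsilon$, formula (\ref{E:Z}) gives
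\begin{equation}\label{E:two}
c\,\varepsilon^2J\le Z_G-\pi_G\le C\varepsilon^2J ,
\end{equation}
and $\zeta_G\ge\pi_G$. Set $e=\eta_G-a\ge\frac1{4k}$. The choice $t_i=e/(1-\eta_G)\ge c/\varepsilon$ satisfies (\ref{E:a}) and gives $J\le C\varepsilon a$. This proves the upper bound on $\zeta_G(a)$.

Now let $t'$ attain $\zeta_G(a')$, with associated values $J_S'$. By (\ref{E:two}) and the bound just proved, $J'_S\le C\varepsilon a'$ for $|S|\ge2$. Set $e'=\eta_G-a'$. The vector $t=(e/e')t'$ satisfies (\ref{E:a}) with the value $a$, and $t/a=\theta\,t'/a'$, where $\theta=ea'/(e'a)\le1$. Thus $J'_S\le J_S\le J_S'/\theta$, and for $|S|\geq 2$
\[
0\le J_S-J'_S\le C\varepsilon a'\Big(\frac1\theta-1\Big)=C\varepsilon\,\frac{\eta_G(a-a')}{e}\le4kC\varepsilon(a-a').
\]
The last inequality of the lemma follows, because $Z_G-\pi_G$ is a polynomial in these $J_S\in[0,1]$ with coefficients $O(\varepsilon^2)$. \qed
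\end{proof}

\begin{lemma}\label{L:cmp}
Let $w$ be a weight with $w(N,\emptyset)>0$, and set
\[
\alpha_G=w(G\subseteq V),\qquad\beta_G=\sum_{i\in G}w(i\in F),\qquad a_G=\frac{\alpha_G}{\alpha_G+\beta_G}.
\]
Then $0<a_G\le\eta_G$ and
\[
x_G\ \ge\ \zeta_G(a_G)\Big(1+\frac{w(|F\cap G|\ge2)}{w(H_G)}\Big).
\]
\end{lemma}
\begin{proof}
On the subfamily $G$ we consider the weight $w^*$ which gives the masses $\alpha_G$, $w(i\in V)-\alpha_G$ and $w(i\in F)$ to $(G,\emptyset)$, $(\{i\},\emptyset)$ and $(\emptyset,\{i\})$, respectively. Divided by $\alpha_G+\beta_G$, it has the form (\ref{E:cls}) with $a=a_G$, and (\ref{E:a}) holds. So $0<a_G\le\eta_G$, and its previsions $x_S^*$ satisfy $x^*_G\ge\zeta_G(a_G)$.

For $\emptyset\ne S\subseteq G$, let $D_S$ be the left side of (\ref{E:bal}) computed with $w$ and $x^*$. No constituent has both $V$ and $F$ meeting $S$. Applying (\ref{E:sup}) to the constituents with $G\not\subseteq V$, and then (\ref{E:bal}) for $w^*$, we get
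\begin{align*}
D_S&=\sum_{(V,F)}w(V,F)(x^*_{S\setminus V}-x_S^*)-x_S^*\,w(F\cap S\ne\emptyset)\\
&\ge\alpha_G(1-x^*_S)+\sum_{i\in S}\big(w(i\in V)-\alpha_G\big)(x^*_{S\setminus i}-x^*_S)-x_S^*\,w(F\cap S\ne\emptyset)\\
&=x_S^*\Big(\sum_{i\in S}w(i\in F)-w(F\cap S\ne\emptyset)\Big)\ \ge\ x_S^*\,w(|F\cap S|\ge2).
\end{align*}
Comparing the definition of $D_S$ with (\ref{E:bal}) for $w$, we find
\[
w(H_S)(x_S-x_S^*)=D_S+\sum_{(V,F):\,V\cap S\ne\emptyset}w(V,F)(x_{S\setminus V}-x^*_{S\setminus V}).
\]
By induction on $|S|$, $x_S-x_S^*\ge D_S/w(H_S)\ge0$. It remains to take $S=G$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{T:high}]
By Lemmas~\ref{L:w} and \ref{L:reg}, it suffices to show that $x^w_N\ge\min_\Delta M$ for every weight $w$. By continuity we may assume $w(N,\emptyset)>0$, since we can add a small multiple of (\ref{E:up}). We normalize $w$ so that $\sum_G\beta_G=1$; then $w(H_N)\le\sum_iw(i\in F)/\bar x_i\le1/\varepsilon$.

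Let $i,j$ be in different classes. By conditioning on the first draw in $H_i\vee H_j$,
\[
\Pr(X_i=X_j=0)\ge\frac{\bar x_j\,w(i\in F,\,j\notin V)}{w(H_i\vee H_j)}\ge\varepsilon^2\,w(i\in F,\,j\notin V).
\]
This event is counted at least twice in $\sum_G(1-x_G)$, so that
\[
x_N\ge1-\sum_G(1-x_G)+\varepsilon^2\,w(i\in F,\,j\notin V).
\]
Moreover, by Lemmas~\ref{L:lip} and \ref{L:cmp}, $x_G\ge\zeta_G(a_G)+\varepsilon^2w(|F\cap G|\ge2)$.

Call a constituent with $F\ne\emptyset$ \emph{regular} if it is $(N\setminus G,\{i\})$ for some $G$ and $i\in G$, and \emph{irregular} otherwise. Let $\omega$ be the total mass of the irregular constituents. Each of them has $|F\cap G|\ge2$ for some $G$, or has $i\in F$ and $j\notin V$ for some $i,j$ in different classes. There are at most $n^2$ such conditions, so one of them has mass at least $\omega/n^2$. Therefore
\begin{equation}\label{E:pen}
x_N\ \ge\ 1-\sum_G\big(1-\zeta_G(a_G)\big)+\varepsilon^2\omega/n^2 .
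\end{equation}
We distinguish two cases: $(i)$ $n\omega\ge\frac1{4k}$; $(ii)$ $n\omega<\frac1{4k}$.

Case $(i)$. By (\ref{E:pen}), $x_N\ge1-\sum_G(1-\pi_G)+c\varepsilon^2$. The vector with all entries $1-\frac1k$ is admissible. So, by (\ref{E:min}) and Lemma~\ref{L:lip}, $\min_\Delta M\le1-\sum_G(1-\pi_G)+C\varepsilon^3$, which is less than $x_N$ for small $\varepsilon$.

Case $(ii)$. As $\sum w(V,F)|F|=1$, the regular constituents have mass at least $1-n\omega$. For every $G$, each of them is counted in $\alpha_G$ or in $\beta_G$. Hence
\[
\delta:=\sum_G(1-a_G)-1\le\frac1{1-n\omega}-1\le2n\omega<\frac1{2k}.
\]
If $\delta\le0$, then $(a_G)$ is admissible, and we conclude by (\ref{E:min}) and (\ref{E:pen}). If $\delta>0$, some class has $a_G<1-\frac1k$. Replacing this entry by $a_G+\delta\le1-\frac1{2k}$, we obtain an admissible vector. By Lemma~\ref{L:lip}, $\zeta_G$ increases by at most $2nC\varepsilon^3\omega$, which for small $\varepsilon$ does not exceed the last term of (\ref{E:pen}). Thus $x_N\ge\min_\Delta M$. \qed
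\end{proof}

\begin{corollary}\label{C:sqrt}
Assume the hypotheses of Theorem~\ref{T:high}, with $\varepsilon_0$ small enough, and let the largest class have two elements. For each class $G=\{i,j\}$ with $x_i\ge x_j$, set $\rho_G=\rho_i$ and $y_G=\bar x_j$. Then, with sums over the classes of two elements,
\[
L(\mathbf x)=\Lambda-\sum\rho_Gy_G+\frac{\big(\sum\rho_G\sqrt{y_G}\big)^2}{\Lambda+\sum\rho_G}.
\]
\end{corollary}
\begin{proof}
By (\ref{E:min}) and (\ref{E:pair}), we must minimize $\Lambda-\sum\rho_Gy_G+\sum y_G\rho_G^2/(\rho_G+e_G)$ subject to $e_G\ge0$ and $\sum e_G\le\Lambda$. By the Cauchy--Schwarz inequality the stated value is a lower bound. It is attained when $\sum e_G=\Lambda$ and the numbers $\rho_G+e_G$ are proportional to $\rho_G\sqrt{y_G}$. In that case $\rho_G+e_G\ge c$, while $\rho_G\le C\varepsilon$, so that $e_G\ge0$. \qed
\end{proof}

\subsection{On Four Conditional Events}
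We now consider $(A|H_1)\wedge(A|H_2)\wedge(A|H_3)\wedge(B|H_4)$. We use the following classical facts.
\begin{itemize}
\item[(a)] If a polynomial over an integrally closed domain keeps its degree and is separable modulo a prime ideal, then the Galois group of the reduction embeds, as a permutation group, in that of the polynomial. In residue characteristic zero, the residue extension of a finite Galois extension at a discrete valuation is Galois, and its group is a quotient of a subgroup of the original group (\cite[Ch.~VII, \S2]{Lang}).
\item[(b)] (Jordan) A primitive permutation group of degree $d$ which contains a cycle of prime length at most $d-3$ contains the alternating group (\cite[Theorem~13.9]{Wie}).
\item[(c)] (Hilbert) Given an irreducible polynomial over $\Q(v_1,\dots,v_d)$, the points of $\Q^d$ at which it remains irreducible, with the same Galois group, are dense in $\mathbb R^d$ (\cite[Ch.~3]{Serre}).
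\end{itemize}
In this subsection $\{i,j,l\}=\{1,2,3\}$. We set $z_l=\bar x_l$ and $d_l=(z_i+z_j-z_l)/2$. We regard the $z_l$ as independent variables, so that $d_l$ and $r_l=z_l/(1-z_l)$ belong to the field $\K_0=\Q(z_1,z_2,z_3)$. Denoting by $\sigma_1,\sigma_2,\sigma_3$ the elementary symmetric functions of $y_1,y_2,y_3$, we define
\[
\Phi(y_1,y_2,y_3)=\big[(\sigma_3-\sigma_2)^2-4\sigma_1\sigma_3\big]^2-64\sigma_3^3 .
\]
By expanding the product over the eight choices of signs, one finds
\begin{equation}\label{E:norm}
\Phi(q_1^{-2},q_2^{-2},q_3^{-2})=(q_1q_2q_3)^{-8}\prod(1\pm q_1\pm q_2\pm q_3).
\end{equation}

\begin{lemma}\label{L:gal}
The polynomial
\[
\Psi(m)=\Phi\big(r_1(md_1-2),\,r_2(md_2-2),\,r_3(md_3-2)\big)
\]
has degree $12$, and its Galois group over $\K_0$ contains the alternating group $A_{12}$.
\end{lemma}
\begin{proof}
The part of highest degree of $\Phi$ is $\sigma_3^4$, so the degree is $12$. Adjoining a new variable $\theta$ does not change the group. We substitute $z_l=\xi_l/\theta$ and $m=-\theta\tau$. The arguments of $\Phi$ become $\xi_l(2+\tau\delta_l)/(\xi_l-\theta)$, where the $\delta_l=(\xi_i+\xi_j-\xi_l)/2$ are independent variables. At $\theta=0$ we obtain the polynomial of degree $12$
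\[
\Psi_0(\tau)=\Phi(2+\tau\delta_1,\,2+\tau\delta_2,\,2+\tau\delta_3).
\]
By (a), it suffices to prove the assertion for $\Psi_0$ over $\Q(\delta_1,\delta_2,\delta_3)$.

The polynomial $\Phi$ is irreducible. Indeed, by (\ref{E:norm}) a factor of $\Phi$ corresponds, up to a monomial, to a set of the eight linear factors which is invariant under sign changes. Such a set is empty or full, and no $y_l$ divides $\Phi$. Now, $\Psi_0$ is the image of $\Phi(2+\delta_1,2+\delta_2,2+\delta_3)$ under the automorphism $\delta_l\mapsto\tau\delta_l$ of $\Q[\delta_1,\delta_2,\delta_3,\tau,\tau^{-1}]$, and $\Psi_0(0)=-1792\ne0$. By Gauss's lemma $\Psi_0$ is irreducible over $\Q(\delta_1,\delta_2,\delta_3)$, so its group is transitive.

We now reduce modulo $3$, sending $\delta_1,\delta_2,\delta_3$ to the roots of $\delta^3-\delta-1$ in $\mathbb F_{27}$. Then $\sigma_1=0$, $\sigma_2=-\tau^2$, $\sigma_3=\tau^3+\tau^2-1$, and $\Psi_0$ becomes
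\begin{align*}
(\tau^3-\tau^2-1)^4-(\tau^3+\tau^2-1)^3&=\tau^{12}-\tau^{11}+\tau^8-\tau^3+\tau^2-1\\
&=(\tau-1)(\tau^4-\tau^2-1)(\tau^7+\tau^5+\tau^2-\tau-1).
\end{align*}
Trial division by the irreducible polynomials of degree at most $3$ shows that the three factors are irreducible over $\mathbb F_3$. They remain so over $\mathbb F_{27}$, since their degrees are prime to $3$. By (a), the group contains a permutation with cycles of lengths $1,4,7$, whose fourth power is a $7$-cycle. A transitive group of degree $12$ with a $7$-cycle is primitive, because $7$ is a prime greater than $12/2$. We conclude by (b). \qed
\end{proof}

\begin{theorem}\label{T:rad}
Let the classes be $\{1,2,3\}$ and $\{4\}$. There is a nonempty open set $\Omega\subset(0,1)^4$ such that, for a dense set of rational points $\mathbf x\in\Omega$, the bound $L(\mathbf x)$ is an algebraic number which is not expressible by radicals over $\Q$.
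\end{theorem}
\begin{proof}
\emph{Step 1: the bound is a critical value.} Set $u=\bar x_4$ and $\kappa=(z_1+z_2+z_3)\,u/(1-u)$. In minimizing $M$ we may take $t_4=0$. The constraint defining $\Delta$ is then $a\ge u$, where $a=a_{\{1,2,3\}}$. We use the variables $h_i=\kappa(1+t_i/a)/x_i$, for which $\sum z_ih_i=\kappa(1-a)/a$. They range over the set
\begin{equation}\label{E:feas}
h_i\ge\kappa/x_i\quad(i=1,2,3),\qquad\textstyle\sum z_ih_i\le\sum z_i .
\end{equation}
Set $p_l=h_i+h_j-\kappa$ and $p=h_1+h_2+h_3-2\kappa$. Then $J_{\{i,j\}}=\kappa/p_l$ and $J_{\{1,2,3\}}=\kappa/p$. By Lemma~\ref{L:reg},
\begin{equation}\label{E:f}
M=x_1x_2x_3-u+\kappa z_1z_2z_3\,f(h),\qquad f(h)=\sum_l\frac1{r_lp_l}+\frac1p\Big(1-\sum_l\frac\kappa{p_l}\Big).
\end{equation}
Write $z_l=\varepsilon c_l$ and $\mathbf e=(1,1,1)$, and let $(\varepsilon,c,\kappa)\to(0,\mathbf e,0)$ with $\varepsilon,\kappa>0$. On (\ref{E:feas}) we have $\kappa\le p_l\le p$, so that $\varepsilon f=(1+O(\varepsilon))\sum_l1/(c_lp_l)$ uniformly. The point $\mathbf e$ satisfies (\ref{E:feas}). Hence every limit point $h\ge0$ of minimizers has $\sum h_i\le3$ and $\sum_{i<j}1/(h_i+h_j)\le\frac32$. By the inequality between arithmetic and harmonic means, $h=\mathbf e$.

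The function $\varepsilon f$ is analytic in $(h,\varepsilon,c,\kappa)$ near $(\mathbf e,0,\mathbf e,0)$. At the limiting parameters it equals $\sum_{i<j}1/(h_i+h_j)$, which has nonzero gradient and positive definite Hessian at $\mathbf e$. By the implicit function theorem, for parameters near $(0,\mathbf e,0)$ its restriction to the plane $\sum c_ih_i=\sum c_i$ has exactly one critical point near $\mathbf e$. This point is nondegenerate and depends analytically on the parameters. For $\varepsilon,\kappa>0$ it is the minimizer, since minimizers are near $\mathbf e$ and cannot be interior points of (\ref{E:feas}).

Let $W(z,\kappa)$ be the value of $f$ at this point. For a small $\delta>0$, $W$ is analytic on the connected open set $U\times(-\delta,\delta)$, where $U=\{\varepsilon c:0<\varepsilon<\delta,\ |c_l-1|<\delta\}$. It is algebraic over $\K=\K_0(\kappa)$, because the critical point is a nondegenerate solution of rational equations over $\K$. Let $\Omega$ consist of the $\mathbf x$ with $z=\varepsilon c$, $|c_l-1|<\delta$ and $\varepsilon<u<2\varepsilon$, for some sufficiently small $\varepsilon>0$. By Theorem~\ref{T:high},
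\begin{equation}\label{E:LW}
L(\mathbf x)=x_1x_2x_3-u+\kappa z_1z_2z_3\,W(z,\kappa)\qquad(\mathbf x\in\Omega).
\end{equation}

\emph{Step 2: $W_0=W(z,0)$ lies in no solvable Galois extension of $\K_0$.} For $\kappa=0$ we have $2p=\sum p_l$ and $\sum z_ih_i=\sum d_lp_l$. At the critical point set $q_l=p_l/(2p)$, so that $q_l>0$ and $\sum q_l=1$. The Lagrange conditions state that, for some function $m$ on $U$,
\[
\frac1{r_lq_l^2}+2=m\,d_l\qquad(l=1,2,3).
\]
Thus $q_l^{-2}=r_l(md_l-2)$, and $\Psi(m)=0$ by (\ref{E:norm}). The field $\K_0(m)$ contains the $q_l^2$, and hence also
\[
s_2=\sum_{i<j}q_iq_j=\frac12\Big(1-\sum_lq_l^2\Big),\qquad s_3=q_1q_2q_3=\frac12\Big(s_2^2-\sum_{i<j}q_i^2q_j^2\Big).
\]
Therefore it contains $q_l=(q_l^2+s_3)/(q_l^2+s_2)$ and
\[
(z_1+z_2+z_3)\,W_0=\Big(\sum_ld_lq_l\Big)\Big(2+\sum_l\frac1{r_lq_l}\Big).
\]
Let $z=\varepsilon c$ and $\varepsilon\to0$. In the limit $q_l^{-2}$ is proportional to $c_l(c_i+c_j-c_l)$, so the last expression tends to
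\[
\Big(\sum_l\sqrt{\frac{c_i+c_j-c_l}{2c_l}}\Big)^2 .
\]
This is not a rational function of $c$, as the three radicands are multiplicatively independent modulo squares. If $W_0$ were rational, the limit would be rational outside a hypersurface. So $W_0\notin\K_0$. By Lemma~\ref{L:gal} the Galois group of $\Psi$ is primitive, that is, there is no field strictly between $\K_0$ and $\K_0(m)$. Hence $\K_0(W_0)=\K_0(m)$, and the group of its Galois closure contains $A_{12}$, which is not solvable.

\emph{Step 3: rational points.} The order of vanishing along $\kappa=0$ is a discrete valuation of $\K(W)$. The residue field of $\K$ is $\K_0$, and the residue of $W$ is $W_0$. Extend the valuation to the Galois closure of $\K(W)$ over $\K$. If this closure were solvable, then by (a) $W_0$ would lie in a solvable Galois extension of $\K_0$, contrary to Step~2. So the minimal polynomial of $W$ over $\K=\Q(x_1,\dots,x_4)$ has a nonsolvable group. By (c), at a dense set of rational points of $\Omega$ the value of $W$ is a root of an irreducible polynomial over $\Q$ with a nonsolvable group. By (\ref{E:LW}), the same holds for $L(\mathbf x)$. \qed
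\end{proof}

\subsection{On Rational Formulas}
We can now list the partitions for which the bound is given by rational expressions.

\begin{theorem}\label{T:class}
Fix a partition of $N$ into $k$ classes. The bound $L(\mathbf x)$ is rational for every rational $\mathbf x\in[0,1]^n$ if and only if $k=1$ or $k\ge n-1$. If $k\ge2$ and some class has at least three elements, then for some rational $\mathbf x\in[0,1]^n$ the bound is not expressible by radicals.
\end{theorem}
\begin{proof}
For $k\in\{1,n-1,n\}$ rationality follows from Remarks~\ref{R:bd} and \ref{R:ext} and Theorem~\ref{T:pair}. Let $2\le k\le n-2$. By Remark~\ref{R:bd} we can delete any indices, by giving them probability $1$. If a class has at least three elements, we keep three of them and one index of another class, and we apply Theorem~\ref{T:rad}. Otherwise there are two classes with two elements, and we keep only these. We set $\bar x_i=\varepsilon$ on the first and $\bar x_i=2\varepsilon$ on the second, with $\varepsilon$ small and rational. By Corollary~\ref{C:sqrt}, $L(\mathbf x)=b+b'\sqrt2$ with $b,b'\in\Q$ and $b'>0$. \qed
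\end{proof}

\section{Conclusions}
We have studied the sharp lower bound for a conjunction of conditional events whose only logical relations are repeated consequents. For every pattern of repetitions, it vanishes exactly when the Lukasiewicz t-norm of the Hamacher products of the classes does. Rational formulas exist in precisely three cases: the Product t-norm for a single consequent, the Lukasiewicz t-norm for distinct consequents, and formula (\ref{E:main}) for one repeated pair. Two repeated pairs already require square roots. A consequent occurring three times, together with one other consequent, excludes any formula by radicals.

Outside the three rational cases, we have determined the positive values of the bound only for high probabilities, in the range of Theorem~\ref{T:high}, whose threshold $\varepsilon_0$ we have not made explicit. Elsewhere Theorem~\ref{T:rec} and Lemma~\ref{L:reg} give lower and upper estimates, and the exact value remains to be found.

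\end{document}
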